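# Nearly Optimal Protocols for Differentially Private Distributed Query Release

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to polylogarithmic factors, the smallest worst-case error with which $k$ data holders, each owning $m$ records, can release a given workload of linear queries under pure differential privacy. The result holds for every workload, every $k$ and $m$, and protocols with arbitrary interaction. For $m=1$ it settles instance-optimal query release in the interactive local model, where a tight answer was known only for non-interactive protocols. Our protocol refines the data universe top-down. It answers one part of each query by adding noisy counts, fits a second part locally at each holder, and postpones the elements on which the remainder is large. Conversely, we extract such a three-part decomposition from any accurate private protocol. As an application, we find the optimal error for distributed halfspace counting in every fixed dimension.

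## 1 Introduction

Many statistics of public interest concern data that no single institution holds. Suppose that regional disease registries want to publish, for a long list of geographic and demographic ranges, how many patients in the country fall in each range. A registry may compute freely on its own records, but everything it sends out must be differentially private. How accurate can the published counts be?

For one count and $k$ registries the error is of order $\sqrt k$ [BNO08, CSS12]. For a *workload* of many queries, the answer depends on how the queries overlap, and one wants a protocol that is nearly optimal for the workload at hand. Błasiok, Bun, Nikolov and Steinke [BBNS19] posed this problem for worst-case error in the local model, where each holder has one record. Edmonds, Nikolov and Ullman [ENU20] solved it for non-interactive protocols. Interaction can reduce the required number of records exponentially, and to our knowledge the interactive case was characterized only up to polynomial factors. We know of no characterization for many holders with many records each.

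In this work we solve both problems, in the same distributed setting as the private decision tree learner of Wang, Dick and Balcan [WDB20]. That learner refines a partition top-down, divides its privacy budget among the depths, and needs only approximately good splits. Its authors give two ways to distribute the work. In *NoisyCounts*, the holders publish perturbed counts, which are added up. In the heuristic *LocalRNM*, each holder first optimizes on its own data, which avoids paying for every candidate split.

We show that loose analogues of these two approaches, used together inside a top-down refinement, are nearly optimal for query release. Noisy counts are expensive for a complicated workload, but their errors cancel across holders. Local optimization copes with complicated workloads, but its errors accumulate. The best way of dividing the workload between them defines a quantity $\Phi$ (Definition 1).

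Our contributions are these:

1. We give a protocol with error $\widetilde O(\Phi)$ and polylogarithmically many rounds (Theorem 2).
2. We prove that every protocol, with any number of rounds, has error $\widetilde\Omega(\Phi)$ (Theorem 6). In the local model, $\Phi$ is given by a one-sided, distributional version of the $\gamma_2$ norm (Corollary 7).
3. We evaluate $\Phi$ for halfspaces (Theorem 8). For $n$ records in the plane and constant privacy, the optimal error is $\min\{k^{1/2}n^{1/4},(kn)^{1/3}\}$, up to factors polylogarithmic in $n$ and the universe size.

### 1.1 Related Works

The closest result is [ENU20], which characterizes non-interactive local protocols by the entrywise approximate $\gamma_2$ norm. That norm does not govern interactive protocols. For halfplanes on a grid it is polynomial in the grid size [HHL20], whereas our bound is polylogarithmic in that size. Interactive local protocols have been studied through statistical queries [KLNRS11, GHRU11, Fel17], which loses polynomial factors. The general bounds of Chen and Rakhlin [CR25] leave a gap that depends on the complexity of the class of data distributions.

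For a single curator, nearly optimal mechanisms for average error are given in [NTZ13, Nik15], and Nikolov, Tang and Ullman [NTU26] give discrepancy-dependent bounds for worst-case error. Running their approximately private mechanism at each holder gives error $\widetilde O(k^{7/12}n^{5/12})$ for halfplanes. Muthukrishnan and Nikolov [MN12] treat halfspaces with error polynomial in the universe size.

Several ingredients have precedents.

- **The protocol.** Our noise distribution adapts the $K$-norm mechanism [HT10]. Our local step combines private multiplicative weights [HLM12] with per-record budgets [FZ21]. Fitzsimons [Fit26] earlier obtained pure privacy from multiplicative weights transcripts by a different argument. Our doubling rule follows [LN93, Cla95], and [NTU26] also reduces to factorizations that are good on average over the universe.
- **The lower bound.** We use conditional independence given a transcript [MMP+10], determinant bounds [LSV86, NTZ13], information contraction [DJW13], truncated likelihood ratios [BGM+16], and the duality between indistinguishability and one-sided approximation [Baz09]. The test function for halfspaces uses vanishing moments, as in [CMS95].

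## 2 Preliminaries

### 2.1 Query Release

Let $X$ be a universe of size $N$. A workload is a finite set $Q$ of functions $q:X\to\mathbb R$, not all constant, with matrix $A_{qu}=q(u)$. A dataset of $n$ records has a histogram $x\in\mathbb N^X$, and the goal is to estimate $Ax$. We write $A_q$ for a row, $\|A\|_\infty$ for the largest absolute entry, and $x_V$ for $x$ with its entries outside $V$ set to zero.

Since $n$ is public, shifting a query by a constant does not change the problem. Neither does including its negation. We therefore assume that **$Q=-Q$, and that some element $\bot\in X$ has $q(\bot)=0$ for all $q$**.

The factorization norm of a matrix is
$$\gamma_2(B)=\min\Big\{\max_q\|w_q\|_2\cdot\max_u\|v_u\|_2:\ B_{qu}=\langle w_q,v_u\rangle\Big\}.$$
It is a norm, and it is at least $\|B\|_\infty$. It does not increase when columns are zeroed, repeated or averaged.

Throughout, $L=\ln(4|Q|Nn)$. The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide fixed powers of $L$.

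### 2.2 Differential Privacy

An algorithm is $\alpha$-differentially private if replacing one record changes the probability of each event by a factor of at most $e^\alpha$. We take $0<\alpha\le1$. Privacy parameters add under adaptive composition.

We use the exponential mechanism [MT07] in the following form. If replacing a record changes each score $F(\omega)$ by at most $s$, then sampling $\omega$ with probability proportional to $e^{\eta F(\omega)/(2s)}$ times a data-independent weight is $\eta$-differentially private.

### 2.3 The Distributed Setting

We use the model of [BBFM12, WDB20]. Entity $i\in[k]$ holds a list $S^i$ of $m$ records with histogram $x^i$. Thus $n=km$ and $x=\sum_ix^i$. The lists are arbitrary. Entities post public messages for any finite number of rounds, and the output $\hat y$ is a function of the transcript, which includes any public coins. The transcript must be $\alpha$-differentially private. Define
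$$\mathrm{opt}=\inf_{\text{protocols}}\ \max_{S^1,\dots,S^k}\big(\mathbb E\|\hat y-Ax\|_\infty^2\big)^{1/2}.$$

With respect to a fixed measure, the density of a transcript $z$ factors as
$$\prod_{i=1}^kp_i(z\mid S^i).\tag{1}$$
Indeed, one can dominate each message law by its average over the sender's finitely many inputs and group the resulting densities by sender. By privacy, after discarding transcripts of probability zero, each $p_i$ is positive and changes by a factor of at most $e^\alpha$ when one record is replaced.

## 3 Differentially Private Top-Down Release

Let $h=\lceil\alpha m\rceil$. It plays the role of the effective number of records at an entity.

**Definition 1.** Let $\mu$ be a distribution on $X$ and let $t\ge0$. A *$(\mu,t)$-decomposition* is an identity $A=B+R-G$ in which every row satisfies
$$\|R_q\|_\infty\le ht,\qquad \mathbb E_\mu R_q^2\le ht^2,\qquad G_q\ge0,\qquad\mathbb E_\mu G_q\le t.$$
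Set
$$\Phi=\sup_\mu\ \inf\Big\{\frac{\sqrt k}{\alpha}\gamma_2(B)+nt:\ A=B+R-G\text{ is a }(\mu,t)\text{-decomposition}\Big\}.$$

Noisy counts will handle $B$, and local optimization will handle $R$. Together they estimate $A+G$, which overcounts. The overcount is small on data resembling $\mu$, but the actual data are arbitrary. We can nevertheless detect it: the true answers to $q$ and $-q$ sum to zero, so the sum of their estimates reveals their total overcount.

This suggests a top-down protocol. Entity $i$ keeps a public set $U^i$ of unresolved elements. At each level it splits $U^i$ into a leaf $V^i$, on which all overcounts are small, and a remainder of at most half the size. The parameters are
$$P=\lfloor\log_2N\rfloor+1,\quad J=\lceil\log_2|Q|\rceil+1,\quad\eta=\frac{\alpha}{2PJ},\quad t=\frac{2\Phi}{n},\quad\zeta=C_0L^5\Phi,$$
where $C_0$ is a large absolute constant.

For each nonempty $U\subseteq X$, publicly fix a $(\mathrm{Unif}(U),t)$-decomposition with $\gamma_2(B)\le2\alpha\Phi/\sqrt k$. Write $A=B^i+R^i-G^i$ for the one belonging to $U^i$. An entity with $U^i=\emptyset$ stays silent and contributes zero. All access to the data goes through one subroutine.

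**Requirements for Estimate.** Given public sets $V^i\subseteq U^i$:

1. Each entity sends one $2\eta$-differentially private message. This message publicly removes at most $|U^i|/(4J)$ elements from $V^i$.
2. With probability at least $1-1/(PJn^2)$, the output $\hat c$ satisfies $\big\|\hat c-\sum_i(A+G^i)x^i_{V^i}\big\|_\infty\le\zeta$ for the updated sets $V^i$.

**Algorithm 1: TopDownRelease**

1. Set $\hat y\gets0$, and $U^i\gets X$ for all $i$.
2. For each of $P$ levels:
   - (a) Set $V^i\gets U^i$ and $\mathcal F\gets Q$. Set $\lambda_q\gets n/(|Q|\zeta)$ for all $q$.
   - (b) Repeat $J$ times:
     - (i) Remove from each $V^i$ every $u$ with $\sum_q\lambda_q(G^i_{q,u}+G^i_{-q,u})>1$.
     - (ii) Set $\hat c\gets\mathrm{Estimate}$.
     - (iii) Set $\mathcal F\gets\{q\in\mathcal F:\hat c_q+\hat c_{-q}>3\zeta\}$. Then double $\lambda_q$ for each $q\in\mathcal F$.
   - (c) Add the last $\hat c$ to $\hat y$, and set $U^i\gets U^i\setminus V^i$.
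3. Return $\hat y$, with its entries clipped to $[-n\|A\|_\infty,n\|A\|_\infty]$.

**Privacy guarantee.** All sets and weights are determined by earlier messages. Each entity takes part in at most $PJ$ calls, each costing $2\eta$. Its messages are therefore $\alpha$-differentially private, whatever the other entities send.

**Utility guarantee.**

**Theorem 2.** *Algorithm 1 uses $O(\log N\log|Q|)$ rounds and has error $O(L^6\Phi)$.*

*Proof sketch.* After step (i), the $\lambda$-weighted sum of the overcounts is at most $n$. The queries that remain in $\mathcal F$ therefore have small total weight. Their weights double, so $\mathcal F$ empties within $J$ rounds. The total weight also stays small, so few elements of $U^i$ are removed. The full proof is in Appendix A.4. ∎

Two mechanisms implement Estimate.

**Distributed subroutine 1: noisy counts.** We need pure privacy, noise proportional to $\gamma_2(B)$, and symmetry, so that errors cancel across entities.

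**Lemma 3.** *For every $B\in\mathbb R^{Q\times X}$ and $\eta\in(0,1]$ there is a symmetric random vector $Z$ such that $x\mapsto Bx+Z$ is $\eta$-differentially private and, for all $\delta\in(0,1]$,*
$$\Pr\Big[\|Z\|_\infty>\frac{8\gamma_2(B)}{\eta}\Big(L+\ln\frac6\delta\Big)\Big]\le\delta.$$

**Distributed subroutine 2: local boosting.** Each entity fits a model of its own data using rows of $R$. An element is charged the squares of its entries in the chosen rows, and it is dropped once its charge is too large.

**Lemma 4.** *Let $V\subseteq X$, $R\in\mathbb R^{Q\times X}$ and $\eta,\delta\in(0,1]$. Let $s>0$ satisfy $s\ge2\|R\|_\infty$, and put $T=\lceil\eta m+\ln(2/\delta)\rceil$. There is an $\eta$-differentially private mechanism that, given a histogram $x$ of $m$ records, outputs $V'\subseteq V$ and $y\in\mathbb R^Q$ such that:*

- *always, $|V\setminus V'|\le Ts^{-2}\max_q\sum_{u\in V}R_{qu}^2$;*
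- *with probability at least $1-\delta$, $\|y-Rx_{V'}\|_\infty\le\frac{3sL}{\eta}\ln\frac{16|Q|}{\delta}$.*

**Corollary 5.** *These two mechanisms can be combined to meet the requirements for Estimate.*

Appendices A.1–A.3 prove these three statements.

## 4 Optimality

No other use of interaction or local computation does much better.

**Theorem 6.** *For every workload and all $k,m\ge1$ and $\alpha\in(0,1]$, we have $\mathrm{opt}=\Omega(\Phi/L^2)$. Hence $\mathrm{opt}=\widetilde\Theta(\Phi)$.*

*Proof sketch.* Fix $\mu$ and an accurate protocol. The protocol's response to replacing one record defines a positive semidefinite matrix $\Sigma$ with bounded diagonal. We show that a perturbation $\Delta$ of $\mu$ barely changes the transcript, provided that no single entity can detect it and $\Delta^\top\Sigma\Delta$ is small. By accuracy, such a perturbation cannot move any query much. Convex duality then gives a decomposition whose first part factors through $\Sigma^{1/2}$.

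One obstacle is that sampling fluctuations may be far larger than the protocol's error. We remove them beforehand by subtracting a matrix of small $\gamma_2$ norm, obtained from a determinant bound. The full proof is in Appendix A.5. ∎

**The local model.** Here $R$ can be absorbed into the other two parts. Define
$$\gamma_2^\uparrow(A,t)=\sup_\mu\ \inf\big\{\gamma_2(B):\ B\ge A\text{ entrywise},\ \ \mathbb E_\mu(B_q-A_q)\le t\text{ for all }q\big\}.$$

**Corollary 7.** *For $m=1$ and $n\ge\alpha^{-2}$, the optimal error of interactive local protocols is*
$$\widetilde\Theta\Big(\inf_{t>0}\Big\{\frac{\sqrt n}{\alpha}\gamma_2^\uparrow(A,t)+nt\Big\}\Big).$$

*Proof.* Taking $R=0$ and $G=B-A$ shows that $\Phi$ is at most the infimum. Conversely, let $F>\Phi$ and $t=F/n$. Every $\mu$ has a $(\mu,t)$-decomposition with $\gamma_2(B)\le\alpha F/\sqrt n$. Since $h=1$, adding $t$ to all entries of $B$ gives a matrix that dominates $A$ with mean gap at most $3t$. Its norm is at most $\gamma_2(B)+t$. So the infimum is at most $F+F/(\alpha\sqrt n)+3F\le5F$. ∎

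## 5 Application to Halfspace Counting

Let $X\subset\mathbb R^d$, and let the workload count the records in each halfspace. Constants in this section depend on $d$.

**Theorem 8.** *Fix $d\ge2$, suppose that $\alpha n\ge\sqrt k$, and put*
$$\Psi=\min\Big\{\frac{\sqrt k}{\alpha}(\alpha n)^{\frac{d-1}{2d}},\ \ \Big(\frac{k}{\alpha^2}\Big)^{\frac1{d+1}}n^{\frac{d-1}{d+1}}\Big\}.$$
*For every finite $X\subset\mathbb R^d$, $\mathrm{opt}=\widetilde O(\Psi)$. For a grid of $O(n)$ points, $\mathrm{opt}=\widetilde\Omega(\Psi)$.*

*Proof sketch.* A simplicial partition approximates every halfspace from above, with mean gap $O(p)$ and norm $\widetilde O(p^{-(d-1)/2})$. The gap serves as $-R$ when $hp>1$, and as $G$ otherwise. A Fourier estimate shows that this trade-off is optimal on the grid. The full proof is in Appendix A.6. ∎

For constant $\alpha$, the rate changes at $k=n^{1-1/d}$. Below this point the protocol relies on local optimization, and above it noisy counts and splitting suffice. In the local model, the optimal error as a fraction of $n$ is $\widetilde\Theta\big((\alpha^2n)^{-1/(d+1)}\big)$.

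## 6 Conclusion

Noisy counts, local optimization and top-down splitting together attain the optimal error of distributed query release for every workload, within a factor $O(L^8)$. In particular, polylogarithmically many rounds are always nearly as good as any number.

The results concern pure privacy, and the factor includes powers of $\log N$. We make no claim about running time, since the local mechanism samples from an exponentially large set. An efficient implementation and a matching lower bound under approximate privacy remain to be found.

## References

- [Baz09] L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.*, 2009.
- [BBFM12] M.-F. Balcan, A. Blum, S. Fine, Y. Mansour. Distributed learning, communication complexity and privacy. COLT 2012.
- [BBNS19] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA 2019.
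- [BGM+16] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016.
- [BNO08] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: simultaneously solving how and what. CRYPTO 2008.
- [Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
- [CMS95] B. Chazelle, J. Matoušek, M. Sharir. An elementary approach to lower bounds in geometric discrepancy. *Discrete Comput. Geom.*, 1995.
- [CR25] F. Chen, A. Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. 2025.
- [CSS12] T.-H. H. Chan, E. Shi, D. Song. Optimal lower bound for differentially private multi-party aggregation. ESA 2012.
- [DJW13] J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS 2013.
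- [ENU20] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.
- [Fel17] V. Feldman. A general characterization of the statistical query complexity. COLT 2017.
- [Fit26] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
- [FZ21] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.
- [GHRU11] A. Gupta, M. Hardt, A. Roth, J. Ullman. Privately releasing conjunctions and the statistical query barrier. STOC 2011.
- [HHL20] H. Hatami, K. Hosseini, S. Lovett. Sign rank vs discrepancy. CCC 2020.
- [HLM12] M. Hardt, K. Ligett, F. McSherry. A simple and practical algorithm for differentially private data release. NIPS 2012.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [KLNRS11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.
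- [LN93] M. Luby, N. Nisan. A parallel approximation algorithm for positive linear programming. STOC 1993.
- [LSV86] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.
- [Mat92] J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.*, 1992.
- [Mat95] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 1995.
- [MMP+10] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.
- [MN12] S. Muthukrishnan, A. Nikolov. Optimal private halfspace counting via discrepancy. STOC 2012.
- [MNT20] J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. *IMRN*, 2020.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [Nik15] A. Nikolov. An improved private mechanism for small databases. ICALP 2015.
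- [NTU26] A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358.
- [NTZ13] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.
- [WDB20] K. Wang, T. Dick, M.-F. Balcan. Scalable and provably accurate algorithms for differentially private distributed decision tree learning. arXiv:2012.10602.

## A Appendix

Auxiliary symbols are local to each subsection. We write $\mathbb B$ for the Euclidean unit ball. We use several times that $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$.

### A.1 Noisy Counts: Proof of Lemma 3

Let $\gamma=\gamma_2(B)$. Write $B_{qu}=\langle w_q,v_u\rangle$ in $\mathbb R^p$, with $p\ge2$, $\|w_q\|_2\le\gamma$ and $\|v_u\|_2\le1$. Let $K=\mathrm{conv}\{\pm v_u\}$.

A uniformly random unit vector $\theta$ satisfies $\mathbb Ee^{\langle\theta,v\rangle}\le e^{\|v\|_2^2/(2p)}$. Hence
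$$\mathbb E\max_{v\in K}\langle\theta,v\rangle\le a:=\sqrt{2\ln(2N)/p}.$$
Urysohn's inequality states that a compact convex set $K'$ has volume at most $\mathrm{vol}(\mathbb B)\,(\mathbb E\max_{v\in K'}\langle\theta,v\rangle)^p$. With $\rho=4pa/\eta$, it gives for all $s\ge0$
$$\mathrm{vol}(\rho\mathbb B+sK)\le\mathrm{vol}(\rho\mathbb B)(1+sa/\rho)^p\le\mathrm{vol}(\rho\mathbb B)\,e^{\eta s/4}.\tag{2}$$

Let $K_0=\{z\in\rho\mathbb B:\max_q|\langle w_q,z\rangle|\le8\gamma L/\eta\}$. We have $8L/\eta\ge\rho\sqrt{2\ln(4|Q|)/p}$. The same subgaussian bound and a union bound therefore give $\mathrm{vol}(K_0)\ge\frac12\mathrm{vol}(\rho\mathbb B)$.

Define $F(z)=\min\{s\ge0:z\in K_0+sK\}$, with value $\infty$ if there is no such $s$. Draw $z$ with density proportional to $e^{-\eta F(z)/2}$, and set $Z_q=\langle w_q,z\rangle$. The density is integrable by (2), and it is symmetric.

Replacing a record moves $\sum_ux_uv_u$ by an element of $2K$, and such a shift changes $F$ by at most $2$. So $\sum_ux_uv_u+z$ is $\eta$-differentially private, and $Bx+Z$ is a function of it.

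Finally, (2) gives
$$\int e^{-3\eta F/8}=\int_0^\infty\tfrac{3\eta}{8}e^{-3\eta s/8}\,\mathrm{vol}\{F\le s\}\,ds\le3\,\mathrm{vol}(\rho\mathbb B).$$
The normalizing constant is at least $\mathrm{vol}(K_0)$, so $\mathbb Ee^{\eta F(z)/8}\le6$. Since $\|Z\|_\infty\le\gamma(8L/\eta+F(z))$, Markov's inequality completes the proof. ∎

### A.2 Local Boosting: Proof of Lemma 4

Consider sequences $\omega$ of length at most $T$ over the $2|Q|$ symbols $\pm R_q/s$. Each symbol is a function bounded by $1/2$. To each $\omega$ we attach a charge $\ell_\omega:X\to\mathbb R$, a distribution $\pi_\omega$ on $X$, and the set $V_\omega=\{u\in V:\ell_\omega(u)\le1\}$.

The empty sequence has zero charge and the uniform distribution. To append a symbol $g$, put $\tilde g=g\mathbf 1_{V_\omega}$ and
$$\ell_{\omega g}=\ell_\omega+\tilde g^2,\qquad\pi_{\omega g}=\Big(1-\frac1{2m}\Big)\frac{\pi_\omega\cdot(1+\tilde g)}{1+\langle\pi_\omega,\tilde g\rangle}+\frac1{2mN}.$$
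These objects do not depend on the data. Define the score
$$F(\omega)=\sum_ux_u\big(\ln\pi_\omega(u)+\ell_\omega(u)\big).$$
The mechanism samples $\omega$ with probability proportional to
$$W(\omega)=(8|Q|)^{-|\omega|}\,e^{\eta F(\omega)/(2L)}.$$
It outputs $V'=V_\omega$ and $y=R(m\pi_\omega)_{V'}$.

*Privacy.* The coefficient of $x_u$ in $F$ lies in $[-\ln(2mN),5/4]$, an interval of length at most $L$. So this is an exponential mechanism with parameter $\eta$.

*Removed elements.* Each element of $V\setminus V'$ has charge greater than $1$. The total charge is at most $Ts^{-2}\max_q\sum_{u\in V}R_{qu}^2$.

*Accuracy.* We have $F(\omega)-F(\emptyset)\le mL$. The sequences of length exactly $T$ therefore have total weight at most $4^{-T}e^{\eta m/2}W(\emptyset)\le\frac\delta2W(\emptyset)$.

For a shorter sequence and any symbol $g$,
$$\begin{aligned}F(\omega g)-F(\omega)&\ge\sum_ux_u\big(\ln(1+\tilde g(u))+\tilde g(u)^2\big)-m\ln(1+\langle\pi_\omega,\tilde g\rangle)+m\ln\Big(1-\frac1{2m}\Big)\\&\ge\langle\tilde g,\,x-m\pi_\omega\rangle-1.\end{aligned}$$
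Suppose the output for $\omega$ violates the claimed error bound. Then some $g$ makes the last line at least $\frac{2L}\eta\ln\frac{16|Q|}\delta$, and so $W(\omega g)\ge\frac2\delta W(\omega)$. Distinct sequences have distinct one-symbol extensions. Hence the violating sequences of length less than $T$ carry at most a $\delta/2$ fraction of the total weight. ∎

### A.3 Implementing Estimate: Proof of Corollary 5

Put $\delta=1/(3kPJn^2)$. Then $\ln(1/\delta)=O(L)$, $P,J\le2L$, and $1/\eta=O(L^2/\alpha)$.

**The matrices $R^i$.** If $\alpha m\le1$, each entity keeps $V^i$ and sets $y^i=0$. Here $h=1$, so $\|R^ix^i_{V^i}\|_\infty\le mt$. The total error is at most $nt=2\Phi$.

If $\alpha m>1$, entity $i$ applies Lemma 4 to $R^i$ and $V^i$ with $s=C_1Lht$, and publishes the new $V^i$ and $y^i$. Since $T=O(hL)$, the number of removed elements is at most
$$\frac{T\,|U^i|\,ht^2}{s^2}=O\Big(\frac{|U^i|}{C_1^2L}\Big)\le\frac{|U^i|}{4J}$$
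for a large constant $C_1$. Except with probability $k\delta$, the errors sum to
$$O(ksL^2/\eta)=O(L^5kht/\alpha)=O(L^5\Phi),$$
where we used $h\le2\alpha m$.

**The matrices $B^i$.** Entity $i$ next applies Lemma 3 to $B^i$ with the columns outside the new $V^i$ set to zero. It publishes $B^ix^i_{V^i}+Z^i$.

Given the sets, the vectors $Z^i$ are independent and symmetric. Except with probability $k\delta$, each has norm $\|Z^i\|_\infty=O(L^3\Phi/\sqrt k)$. Condition on each $Z^i$ up to its sign. Hoeffding's inequality and a union bound over $Q$ then give $\|\sum_iZ^i\|_\infty=O(L^{7/2}\Phi)$, except with further probability $\delta$.

The output is $\hat c=\sum_i(y^i+B^ix^i_{V^i}+Z^i)$. Since $B^i+R^i=A+G^i$, both requirements hold when $C_0$ is large enough. ∎

### A.4 Proof of Theorem 2

With probability at least $1-n^{-2}$, every call to Estimate is accurate. Assume this event and fix a level. For the current sets, let
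$$g_q=\sum_i\big\langle G^i_q+G^i_{-q},\,x^i_{V^i}\big\rangle\ge0.$$
The sets only shrink, so $g_q$ never increases during the level. After each call we have $|\hat c_q+\hat c_{-q}-g_q|\le2\zeta$, because $A_q+A_{-q}=0$. Thus a query that stays in $\mathcal F$ has $g_q>\zeta$, and a query that leaves has $g_q\le5\zeta$ from then on.

Step (i) ensures that $\sum_q\lambda_qg_q\le n$. Therefore, just before each doubling,
$$\sum_{q\in\mathcal F}\lambda_q<n/\zeta.\tag{3}$$

**The leaf is answered accurately.** A query that survives round $j$ has weight $2^{j-1}n/(|Q|\zeta)$ before the doubling. Since $2^{J-1}\ge|Q|$, inequality (3) shows that $\mathcal F$ is empty after round $J$. So all $g_q\le5\zeta$ at the end of the level. As $G^i\ge0$, the last estimate satisfies
$$\Big\|\hat c-\sum_iAx^i_{V^i}\Big\|_\infty\le6\zeta.$$

**The unresolved sets halve.** The initial weights sum to $n/\zeta$, so (3) gives $\sum_q\lambda_q\le(J+1)n/\zeta$ at the end. With the final weights, the average of $\sum_q\lambda_q(G^i_{q,u}+G^i_{-q,u})$ over $u\in U^i$ is at most
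$$2t\,(J+1)n/\zeta=4(J+1)\Phi/\zeta\le1/4.$$
Weights only increase, so by Markov's inequality step (i) removes at most $|U^i|/4$ elements during the level. The calls to Estimate remove at most $|U^i|/4$ more. Hence $|U^i\setminus V^i|\le|U^i|/2$.

After $P$ levels every $U^i$ is empty, so the leaves of each entity partition $X$. It follows that $\|\hat y-Ax\|_\infty\le6P\zeta=O(L^6\Phi)$.

**The failure event.** Because of clipping, this event adds at most $2\|A\|_\infty$ to the root mean square error. Since $Q=-Q$, every $(\mu,t')$-decomposition satisfies $\|A\|_\infty=\max A_{qu}\le\gamma_2(B)+ht'$. As $h\le n$ and $\alpha\le1$, this gives $\|A\|_\infty\le\Phi$. ∎

### A.5 Proof of Theorem 6

Fix a protocol with error $\varepsilon$ and a distribution $\mu$. We construct a $(\mu,t)$-decomposition of cost $O(L^2\varepsilon)$.

We may assume that $\mu$ has full support and that $\mu(\bot)\ge1/2$. Indeed, a decomposition for $\frac12\mathbf 1_\bot+\frac14\mu+\frac14\mathrm{Unif}(X)$ with parameter $t$ is a decomposition for $\mu$ with parameter $4t$.

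**Step 1: grouping records.** Let
$$b=\min\{m,\lfloor1/\alpha\rfloor\},\qquad r=\lfloor m/b\rfloor,\qquad\eta=b\alpha\le1.$$
An entity with $r$ records can repeat each of them $b$ times and pad with $\bot$. Dividing the output by $b$ gives an $\eta$-differentially private protocol for $r$ records per entity, with error $\varepsilon'=\varepsilon/b$. We work with this protocol from now on. Note that
$$r\le2h,\qquad m\le2br,\qquad\text{and}\quad\eta>1/2\ \text{ if }r\ge2.\tag{4}$$

**Step 2: determinants.** Let $D$ be the maximum of $|\det M|^{1/j}$ over all $j\times j$ submatrices $M$ of $A$ with $j\le r$. In particular $D\ge\|A\|_\infty>0$.

**Lemma 9.** $kD^2\le6\varepsilon'^2$.

*Proof.* Let $M$ attain the maximum, with columns $u_1,\dots,u_j$. Draw independent uniform vectors $\xi^i\in\{0,1\}^j$. The $l$-th record of entity $i$ is $u_l$ if $\xi^i_l=1$, and all its other records are $\bot$.

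Condition on the transcript. By (1), the $\xi^i$ remain independent. Let $\Gamma_i$ be their conditional covariance matrices. Given also all the other bits, each bit has odds in $[1/e,e]$, and hence variance at least $e/(1+e)^2>1/6$.

The determinant of $\Gamma_i$ is the product over $l$ of the mean squared error of the best affine prediction of $\xi^i_l$ from the earlier bits. Thus $\det\Gamma_i\ge6^{-j}$, and the AM–GM inequality gives $\mathrm{tr}(M\Gamma_iM^\top)\ge jD^2/6$.

The output is fixed by the transcript. Its expected total squared error on the rows of $M$ is therefore at least $\sum_i\mathrm{tr}(M\Gamma_iM^\top)\ge kjD^2/6$. Averaged over transcripts, this error is at most $j\varepsilon'^2$. ∎

**Lemma 10.** *Let $\Lambda=9DL$. There is a decomposition $A=B^0+R^0$, with $B^0=0$ if $r=1$, such that for all $q$*
$$\gamma_2(B^0)\le\Lambda,\qquad\|R^0_q\|_\infty\le\Lambda,\qquad\mathbb E_\mu(R^0_q)^2\le\Lambda^2/r,\qquad R^0_q(\bot)=0.$$

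*Proof.* For $r=1$ take $R^0=A$. Otherwise, let $\pi$ and $\nu$ be distributions on $Q$ and $X$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\mathrm{diag}(\pi)^{1/2}A\,\mathrm{diag}(\nu)^{1/2}$, padded with zeros. Let $s_j$ be the $j$-th elementary symmetric polynomial in their squares. For $j\le r$, the Cauchy–Binet formula gives
$$s_j=\sum_{|I|=|I'|=j}\det(A_{I,I'})^2\prod_{q\in I}\pi_q\prod_{u\in I'}\nu_u\le\frac{D^{2j}}{(j!)^2}.$$

We have $s_j\ge\sigma_j^{2j}$. We also have $j!\,s_j\ge(\sum_{l\ge j}\sigma_l^2)^j$, because when $j$ distinct indices are chosen in order, at most $j-1$ are excluded at each step. Since $(j!)^{1/j}\ge j/3$,
$$\sigma_j\le3D/j,\qquad\sum_{l\ge r}\sigma_l^2\le3D^2/r.$$
Truncating the singular value decomposition at rank $r$ gives $B_{qu}=\langle w_q,v_u\rangle$ with
$$\mathbb E_\pi\|w_q\|_2^2=\mathbb E_\nu\|v_u\|_2^2=\sum_{j\le r}\sigma_j\le3DL,\qquad\mathbb E_{\pi\times\nu}(A-B)^2\le3D^2/r.\tag{5}$$

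Now consider the set of pairs $(a,a')\in\mathbb R^Q\times\mathbb R^X$ for which some system of vectors, with $B_{qu}=\langle w_q,v_u\rangle$, satisfies
$$a_q\ge\|w_q\|_2^2+\frac rD\,\mathbb E_\mu(A_q-B_q)^2,\qquad a'_u\ge\|v_u\|_2^2.$$
This set is convex: concatenate two systems after scaling them by $\sqrt\theta$ and $\sqrt{1-\theta}$. For any distributions $\pi$ and $\nu'$, applying (5) with $\nu=(\mu+\nu')/2$ gives a member with $\mathbb E_\pi a+\mathbb E_{\nu'}a'\le15DL$. By the minimax theorem, some member has $\max a+\max a'\le16DL$.

Its matrix $B^0$ has $\gamma_2(B^0)\le8DL$ and $\mathbb E_\mu(A_q-B^0_q)^2\le16D^2L/r$. Also $\|A-B^0\|_\infty\le D+8DL\le\Lambda$. Setting column $\bot$ of $B^0$ to zero preserves these bounds. ∎

**Step 3: removing sampling fluctuations.** If $r\ge2$, let each entity additionally publish $B^0x^i+Z^i$, using Lemma 3 with parameter $\eta>1/2$. Subtract these vectors from the output. The $Z^i$ are independent and centered, with $\mathbb E\|Z^i\|_\infty^2=O(\Lambda^2L^2)$.

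In all cases we now have a $2\eta$-differentially private protocol with output $\hat y$. By Lemma 9, there is $\sigma=O(L^2\varepsilon')$ such that, for every input and every $q$,
$$\mathbb E\big(\hat y_q-\langle R^0_q,x\rangle\big)^2\le\sigma^2,\qquad k\Lambda^2\le\sigma^2.\tag{6}$$
Below, $p_i$ denotes the factors (1) of this protocol.

**Step 4: perturbations that one entity cannot detect.** Call $f\in\mathbb R^X$ *admissible* if $\|f\|_\infty\le r$ and $\mathbb E_\mu f^2\le r$. Let
$$\mathcal C=\{f-g:\ f\text{ admissible},\ g\ge0,\ \mathbb E_\mu g\le1\}.$$
This set is compact and convex, and it contains $0$.

Fix $\Delta\in\mathbb R^X$ with $\langle f,\Delta\rangle\le1$ for all $f\in\mathcal C$. Taking $g=\mathbf 1_u/\mu(u)$ shows that $\Delta\ge-\mu$. Admissibility does not depend on signs, so
$$\langle|f|,|\Delta|\rangle\le1\quad\text{for every admissible }f.\tag{7}$$
The constant function $\sqrt r$ gives $\|\Delta\|_1\le r^{-1/2}$.

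Let $\psi=\min\{1,|\Delta|/\mu\}$ and $s=\langle\psi,|\Delta|\rangle$, so that $\mathbb E_\mu\psi^2\le s$. If $s>1/r$, then $\sqrt{r/s}\,\psi$ is admissible and violates (7). Hence
$$\sum_u\min\{|\Delta(u)|,\ \Delta(u)^2/\mu(u)\}\le1/r.$$

Put $c=1/48$ and
$$\bar\Delta=\Delta-\Big(\sum_u\Delta(u)\Big)\mathbf 1_\bot,\qquad\nu=\mu+c\bar\Delta.$$
Since $|\bar\Delta(\bot)|\le r^{-1/2}$ and $\mu(\bot)\ge1/2$, the vector $\nu$ is a distribution. Its squared Hellinger distance from $\mu$ is
$$H^2(\nu,\mu):=\sum_u\big(\sqrt{\nu(u)}-\sqrt{\mu(u)}\big)^2\le\frac cr+\frac{2c^2}r\le\frac1{16r}.$$
Thus $\nu^r$ and $\mu^r$ are within total variation distance $1/4$.

For $S=(u_1,\dots,u_r)$, let $\ell_j=\prod_{l\le j}\nu(u_l)/\mu(u_l)$, with $\ell_0=1$. Let $\mathcal E$ be the event that some $\ell_j$ exceeds $2$. Splitting according to the first such $j$ gives $\nu^r(\mathcal E)\ge2\mu^r(\mathcal E)$. Together with the total variation bound, this gives $\nu^r(\mathcal E)\le1/2$.

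Define a law $\mathcal P$ on $X^r$ as follows. Toss a fair coin and draw the records in order. Step $j$ is *active* if the coin shows heads and $\ell_0,\dots,\ell_{j-1}\le2$. Active steps draw from $\nu$, and the others draw from $\mu$. With probability at least $1/4$, all steps are active. Telescoping the stopped product gives
$$\frac{\mathcal P(S)}{\mu^r(S)}=1+c\sum_{j=1}^r\theta_j\,\frac{\bar\Delta(u_j)}{\mu(u_j)}\ \ge\ \frac12,\tag{8}$$
where $\theta_j=\frac12\ell_{j-1}\mathbf 1[\ell_0,\dots,\ell_{j-1}\le2]$ lies in $[0,1]$ and depends only on $u_1,\dots,u_{j-1}$.

**Step 5: what the transcript reveals.** Let $P_0$ be the transcript law when the entities draw their lists independently from $\mu^r$. Let $P_1$ be the law when they draw independently from $\mathcal P$. Write $\mathbb E_0$ and $\mathbb E_1$ for expectations over data and transcript in the two cases.

Let $S[j\to v]$ denote $S$ with its $j$-th record replaced by $v$. Define random vectors $f_{ij}\in\mathbb R^X$ and a matrix $\Sigma$ by
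$$f_{ij}(v)=\frac{p_i(z\mid S^i[j\to v])-p_i(z\mid S^i[j\to\bot])}{p_i(z\mid S^i)},\qquad\Sigma=\frac1{64\eta^2kr}\sum_{i,j}\mathbb E_0\big[f_{ij}f_{ij}^\top\big].$$
Privacy gives $|f_{ij}(v)|\le e^{2\eta}-e^{-2\eta}\le8\eta$. So $\Sigma$ is positive semidefinite with diagonal entries at most $1$. It does not depend on $\Delta$.

By (1), $dP_1/dP_0=\prod_i\rho_i$, where
$$\rho_i(z)=\frac{\mathbb E_{S\sim\mathcal P}\,p_i(z\mid S)}{\mathbb E_{S\sim\mu^r}\,p_i(z\mid S)}\ge\frac12.$$
We have $\mathbb E_0\rho_i=1$, since $\rho_iP_0$ is the transcript law when only entity $i$ uses $\mathcal P$. Substituting (8) and summing over the $j$-th record in the $j$-th term gives
$$\rho_i(z)-1=c\sum_j\mathbb E_0\big[\theta_j(S^i)\,\langle f_{ij},\Delta\rangle\ \big|\ z\big].$$
Squared Hellinger distance is at most Kullback–Leibler divergence. Using this, and then the Cauchy–Schwarz and Jensen inequalities,
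$$\begin{aligned}H^2(P_0,P_1)&\le\sum_i\mathbb E_0[\rho_i-1-\ln\rho_i]\le\sum_i\mathbb E_0(\rho_i-1)^2\\&\le c^2r\sum_{i,j}\mathbb E_0\langle f_{ij},\Delta\rangle^2=\frac{\eta^2kr^2}{36}\,\Delta^\top\Sigma\Delta.\end{aligned}\tag{9}$$

**Step 6: hidden perturbations cannot move a query.** Suppose in addition that $\eta\sqrt k\,r\,\|\Sigma^{1/2}\Delta\|_2\le1$. Then $H(P_0,P_1)\le1/6$ by (9). We claim that each row $\phi=R^0_q$ satisfies
$$\langle\phi,\Delta\rangle\le\tau:=\frac{84\,\sigma}{c\,kr}.\tag{10}$$

Since $\phi(\bot)=0$, the shift $a=\mathbb E_\nu\phi-\mathbb E_\mu\phi$ equals $c\langle\phi,\Delta\rangle$. We may assume $a>0$. By Lemma 10, the function $r\phi^2/\Lambda^2$ is admissible, so (7) gives $\mathbb E_\nu\phi^2\le2\Lambda^2/r$.

Let $Y$ be the total number of active steps, with $Y=0$ in the first experiment. In either experiment,
$$\langle\phi,x\rangle-kr\,\mathbb E_\mu\phi-aY$$
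is a sum of $kr$ martingale differences, each of variance at most $2\Lambda^2/r$. Let $T=\hat y_q-kr\,\mathbb E_\mu\phi$, which is a function of the transcript. By (6), $T-aY$ has $L_2$ norm at most $3\sigma$ in both experiments.

Since $0\le Y\le kr$ and $\mathbb E_1Y\ge kr/4$, the Cauchy–Schwarz inequality gives
$$\frac{akr}4-6\sigma\le\mathbb E_1T-\mathbb E_0T\le H(P_0,P_1)\Big(\sqrt{\mathbb E_1T^2}+\sqrt{\mathbb E_0T^2}\Big)\le\frac{akr+6\sigma}6.$$
Thus $akr\le84\sigma$, which is (10).

**Step 7: duality.** Let $\mathcal K=\mathcal C+\eta\sqrt k\,r\,\Sigma^{1/2}\mathbb B$. This set is compact and convex, and both summands contain $0$. Every $\Delta$ in its polar therefore meets the assumptions of Steps 4 and 6. By (10) and the bipolar theorem, every row of $R^0$ lies in $\tau\mathcal K$.

The columns of $\Sigma^{1/2}$ have norm at most $1$. So $R^0=B^1+R-G$, where $\gamma_2(B^1)\le\tau\eta\sqrt k\,r$ and
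$$\|R_q\|_\infty\le r\tau,\qquad\mathbb E_\mu R_q^2\le r\tau^2,\qquad G_q\ge0,\qquad\mathbb E_\mu G_q\le\tau.$$
Since $r\le2h$, the identity $A=(B^0+B^1)+R-G$ is a $(\mu,2\tau)$-decomposition. By (4) and (6), its cost is made up of
$$\frac{\sqrt k}\alpha\gamma_2(B^0)\le2b\sigma,\qquad\frac{\sqrt k}\alpha\gamma_2(B^1)=O(b\sigma),\qquad2n\tau=O(b\sigma).$$
The first bound uses that either $B^0=0$ or $1/\alpha<2b$. Finally $b\sigma=O(L^2\varepsilon)$, and $\mu$ was arbitrary. ∎

### A.6 Halfspaces: Proof of Theorem 8

For $p\in(0,1]$, put
$$a(p)=\frac{\sqrt k}\alpha\,p^{-(d-1)/2},\qquad b(p)=n\min\Big\{p,\sqrt{\frac p{\alpha m}}\Big\}.$$
Replacing $\alpha m$ by $h$ changes $b(p)$ by a factor of at most $\sqrt2$. The two functions are both equal to $\Psi$ at
$$p^*=\max\Big\{\big(\sqrt k/(\alpha n)\big)^{2/(d+1)},\ (\alpha n)^{-1/d}\Big\}\in[n^{-1/d},1].$$
The normalized queries are $\mathbf 1_H-\mathbf 1_H(\bot)$. They are closed under negation, because complements of halfspaces are halfspaces. By Theorems 2 and 6, it suffices to estimate $\Phi$.

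**Upper bound.** We use two published results.

- For a finite $Y\subset\mathbb R^d$ and an integer $2\le s<|Y|$, there is a partition of $Y$ into classes of size between $s$ and $2s$ such that, for every hyperplane, only $O((|Y|/s)^{1-1/d})$ classes have points strictly on both sides [Mat92].
- The halfspace incidence matrix of $K$ points has hereditary discrepancy $O(K^{1/2-1/(2d)})$ [Mat95]. The $\gamma_2$ norm exceeds hereditary discrepancy by a factor at most logarithmic in the number of distinct rows [MNT20]. So this matrix has $\gamma_2$ norm $O(K^{1/2-1/(2d)}\log2K)$.

Fix $\mu$ and let $p=p^*$. Represent each query by a halfspace whose boundary avoids $X$. Replace each point of $X$ by one or more distinct copies, close enough to lie in the same representing halfspaces. Choose the multiplicities so that the resulting set $Y$ is large and each $u$ owns at least a $\mu(u)/2$ fraction of it.

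Partition $Y$ with $s=\lceil p^d|Y|/2\rceil$. There are $O(p^{-d})$ classes. Each boundary separates $O(p^{1-d})$ of them, and these contain an $O(p)$ fraction of $Y$.

Consider the matrix indicating which classes meet which halfspaces. It is the sum of the incidence matrix of one representative per class and a $0/1$ matrix with $O(p^{1-d})$ ones per row. Its $\gamma_2$ norm is therefore $O(Lp^{-(d-1)/2})$.

Give each copy the column of its class, and average over the copies of each $u$. This yields a matrix $B$ on $X$ with the same norm bound, such that
$$0\le B_H-\mathbf 1_H\le1,\qquad\mathbb E_\mu(B_H-\mathbf 1_H)=O(p).$$
If $hp\le1$, use this gap as $G$, with $t=O(p)$. Otherwise use it as $-R$, with $t=C\sqrt{p/h}$ for a large constant $C$. This is valid because $ht\ge1$ and $ht^2=C^2p$. Subtracting the constants $\mathbf 1_H(\bot)$ adds at most $1$ to $\gamma_2(B)$. Hence $\Phi=O(L\,a(p)+b(p))=O(L\Psi)$.

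**Lower bound.** Let $p=c_0p^*$ for a small constant $c_0$. Divide $[-\frac12,\frac12]^d$ into $\ell^d$ equal cells, where $\ell=\lceil Cn^{1/d}\rceil$ and $C$ is large in terms of $c_0$. Let $X$ consist of the cell centers, and let $\mu$ be uniform.

On $[-1,1]$, subtract from $\mathbf 1_{[0,1]}$ its $L_2$ projection onto the polynomials of degree less than $d$. Extend the result by zero and scale it to obtain $\psi$ with $|\psi|\le1$. Then $\int_0^1\psi>0$. The vanishing moments give
$$|\hat\psi(\omega)|^2=O(\min\{1,|\omega|^{2d}\})=O(|\omega|^{d-1}).$$

Choose $(\theta,s)$ uniformly from $S^{d-1}\times[-\frac14,\frac14]$, conditioned on $\bot$ lying outside $H=\{z:\langle\theta,z\rangle\ge s\}$. By symmetry the condition has probability $1/2$, and under it $\mathbf 1_H$ is a row of $A$. Define
$$\Delta(u)=\int_{\mathrm{cell}(u)\cap\frac12\mathbb B}\psi\Big(\frac{\langle\theta,z\rangle-s}p\Big)\,dz.$$
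Then $|\Delta|\le\mu$ and $\sum_u\Delta(u)^2/\mu(u)\le\|\Delta\|_1=O(p)$.

Let $v(s)$ be the area of the section of $\frac12\mathbb B$ at height $s$. It is smooth and positive on $[-\frac13,\frac13]$. The cells cut by the boundary of $H$ have total volume $O(1/\ell)$. By the choice of $c_0$ and $C$,
$$\langle\mathbf 1_H,\Delta\rangle\ge p\int_0^1\psi(y)\,v(s+py)\,dy-O(1/\ell)=\Omega(p).\tag{11}$$

For $f\in\mathbb R^X$, let $F$ be its cellwise constant extension, restricted to $\frac12\mathbb B$. As a function of $s\in\mathbb R$, the quantity $\langle f,\Delta\rangle$ has Fourier transform $p\,\hat\psi(-p\omega)\hat F(\omega\theta)$. Plancherel's theorem and polar coordinates give
$$\mathbb E\langle f,\Delta\rangle^2\le O(p^{d+1})\int_{S^{d-1}}\int_{\mathbb R}|\hat F(\omega\theta)|^2|\omega|^{d-1}\,d\omega\,d\theta\le O(p^{d+1})\,\mathbb E_\mu f^2.\tag{12}$$

Now take any $(\mu,t)$-decomposition. Applying (12) to each coordinate of the column vectors in an optimal factorization of $B$ gives
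$$\mathbb E|\langle B_H,\Delta\rangle|=O\big(p^{(d+1)/2}\gamma_2(B)\big).$$
The Cauchy–Schwarz inequality gives $\langle R_H,\Delta\rangle=O(t\sqrt{hp})$, and $|\Delta|\le\mu$ gives $-\langle G_H,\Delta\rangle\le t$. Combining these with (11),
$$p=O\Big(p^{(d+1)/2}\gamma_2(B)+t\big(1+\sqrt{hp}\big)\Big).$$
So either $\gamma_2(B)=\Omega(p^{-(d-1)/2})$ or $t=\Omega(\min\{p,\sqrt{p/h}\})$. In both cases the decomposition costs $\Omega(\min\{a(p),b(p)\})=\Omega(\Psi)$. ∎
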